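# Sharp complexity exponents for damped conjugate gradient methods on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Caliciotti, Fasano and Roma proposed to damp the Polak–Ribière coefficient whenever the curvature along the last step is small, and proved a global convergence result for the resulting method. We determine how far that result can be strengthened to a complexity bound for the unpreconditioned method with exact linesearches, on strictly convex quadratics of arbitrary dimension and condition number at most $\kappa$. Consider their first damped strategy with its default rule, and fix $r\ge1$. For large $\kappa$ and small $\varepsilon$, among the runs in which this rule acts at most $r$ times, the worst-case number of iterations needed to reduce the optimality gap by a factor $\varepsilon$ is
$$\Theta\big(\kappa^{\,1-1/(2\cdot 3^{r})}\log(1/\varepsilon)\big).$$
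Thus one damped step raises the classical exponent $1/2$ to $5/6$, two raise it to $17/18$, and no fixed number raises it to $1$. The last fact depends on a jump in the default rule. For two continuous rules from the same paper, one damped step can already force order $\kappa\log(1/\varepsilon)$ iterations in four variables.

**Keywords** Nonlinear Conjugate Gradient methods, damped techniques, worst-case complexity, lower bounds.

## 1 Introduction

We study the number of iterations that damped Nonlinear Conjugate Gradient (NCG) methods need on the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax, \tag{1.1}$$
where $A$ is symmetric positive definite with condition number at most $\kappa$, and $n$ is arbitrary. Up to a translation and an additive constant, every strictly convex quadratic has this form. With exact linesearches, the Polak–Ribière (PR) method applied to (1.1) is the linear conjugate gradient method [6]. It reduces $f$ by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, which is the optimal order for large $n$ [11].

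Damping replaces the difference of two gradients by a vector with safely positive curvature. It is due to Powell [13], and Al-Baali [1] developed it for unconstrained quasi–Newton methods. Al-Baali, Caliciotti, Fasano and Roma [2] (see also [3]) brought it into NCG methods, where it may act on the scalar $\beta_k$, on a preconditioner, or on both. Their Proposition 1 shows, under conditions on the linesearch and the preconditioner, that the PR method with damped $\beta_k$ has a stationary limit point. It gives no rate.

In the preconditioned experiments of [2] the damping test was seldom met. One may therefore hope that the $\sqrt\kappa$ rate survives at least when $\beta_k$ is damped only a few times. We show that it does not, and we find the exact order of the loss. The following statements concern (1.1) with exact linesearches, large $\kappa$ and small $\varepsilon$.

- *The default rule.* For the unpreconditioned method with the rule [2, (3.14)] and constant parameters $0<\sigma<1<\eta$, the worst case over runs with at most $r$ damped iterations has order
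$$\kappa^{e_r}\log(1/\varepsilon),\qquad e_r=1-\frac1{2\cdot3^r}, \tag{1.2}$$
with constants depending on $r,\sigma,\eta$. The exponents for $r=1,2,3$ are $5/6$, $17/18$ and $53/54$. The same holds when both $\beta_k$ and a memoryless BFGS preconditioner are damped.
- *The continuous rules.* The authors of [2] leave open the effect of using their test (3.15) instead. With that test, and also with their second damped vector, a single damped iteration can force order $\kappa\log(1/\varepsilon)$ iterations for $n=4$.

Our examples use the standard starting direction, and the damped iterations are selected by the method's own test.

Several other ways of slowing conjugate gradients are known. Crowder and Wolfe [4] and Powell [12] showed that a nonstandard first direction can replace finite termination by merely linear convergence. Knyazev and Lashuk [8] obtained the steepest descent rate by changing the preconditioner at every iteration. Das Gupta et al. [5] gave computer-assisted worst-case examples for PR on smooth strongly convex functions. Recently, Kuruzov, Dorofeev and Gasnikov [9] showed that a step inherited from a nonquadratic region can keep a subspace minimization method slow where the function is quadratic. To our knowledge, neither a sharp bound in terms of the number of modified steps nor the exponents (1.2) have appeared before.

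Section 2 describes the methods and collects the identities we need. Sections 3 and 4 prove the upper and the lower bound in (1.2). Section 5 treats the continuous rules, and Section 6 contains conclusions. Two technical proofs are given in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the semidefinite order, $f_k=f(x_k)$, $g_k=Ax_k$, and
$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \rho_k=\frac{s_k^\top y_k}{\|s_k\|^2}.$$

## 2 Preliminaries

We first write the damped methods in a common form. We then derive some identities, and identify quantities that only damping can change.

### 2.1 The damped Polak–Ribière method

For constants $\sigma\in(0,1)$ and $\eta\ge1$, the first damped vector of [2] is
$$\widehat y_k=\varphi_ky_k+(1-\varphi_k)\eta s_k,\qquad 
\varphi_k=\begin{cases}\dfrac{\sigma\eta}{\eta-\rho_k},&\text{if }\rho_k<\theta,\\[2mm] 1,&\text{otherwise.}\end{cases} \tag{2.3}$$
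The *default rule* [2, (3.14)] has $\theta=1-\sigma$, and is used there with $\sigma=0.8$ and $\eta=4$. The rule [2, (3.13)], based on the test [2, (3.15)], has $\theta=(1-\sigma)\eta$.

Without preconditioning, the damped PR coefficient is $\widehat y_k^\top g_{k+1}/\|g_k\|^2$. An exact linesearch gives $s_k^\top g_{k+1}=0$, so this is $\varphi_k$ times the usual coefficient. The method is therefore an instance of the following scheme, in which $t:(0,\infty)\to(0,1]$ is a given function.

**Damped PR algorithm**

*Step 1:* Choose $x_1\neq0$. Put $p_1=-g_1$ and $k=1$.

*Step 2:* Put $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k$ minimizes $f(x_k+\alpha p_k)$.

*Step 3:* If $g_{k+1}=0$, stop. Otherwise put $t_k=t(\rho_k)$ and
$$p_{k+1}=-g_{k+1}+t_k\,\frac{y_k^\top g_{k+1}}{\|g_k\|^2}\,p_k, \tag{2.4}$$
increase $k$ by one and return to *Step 2*.

Iteration $k$ is called *damped* if $t_k<1$.

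**Assumption 1** There are constants $\theta>0$ and $0<\underline t\le\bar t<1$ such that

a) $t(\rho)=1$ for $\rho\ge\theta$, and $t(\rho)\le\bar t$ for $\rho<\theta$;

b) $t(\rho)\ge\underline t$ for $\rho\ge\theta/2$.

The default rule with $\eta>1$ satisfies Assumption 1 with $\underline t=\sigma$ and $\bar t=\sigma\eta/(\eta-1+\sigma)$.

The assumption also covers a *modified preconditioned* method in the sense of [2]. Let $M_1=I$, and let $M_{k+1}$ be the inverse BFGS update of $\mu_kI$, $\mu_k>0$, with the pair $(s_k,\widehat y_k)$ given by the default rule. Then
$$M_{k+1}g_{k+1}=\mu_k\Big(g_{k+1}-\frac{\widehat y_k^\top g_{k+1}}{s_k^\top\widehat y_k}\,s_k\Big),$$
and the damped coefficient $\widehat y_k^\top M_{k+1}g_{k+1}/g_k^\top M_kg_k$ of [2, (4.22)] is zero. The last term of (2.4) equals $t_k(y_k^\top g_{k+1}/s_k^\top y_k)s_k$. Hence the iterates are those of (2.4) with $t_k=\varphi_ks_k^\top y_k/s_k^\top\widehat y_k$, that is,
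$$t(\rho)=\frac{\sigma\rho}{(1-\sigma)(\eta-\rho)}\qquad\text{for }\rho<1-\sigma .$$
This function is increasing and is bounded by $\sigma/(\eta-1+\sigma)$, so Assumption 1 holds again if $\eta>1$.

We define $N_r(\kappa,\varepsilon)$ as the supremum of $\min\{N: f_{N+1}\le\varepsilon f_1\}$ over all dimensions, all problems (1.1) with condition number at most $\kappa$, and all starting points for which the whole run has at most $r$ damped iterations.

For $c>0$, applying the rule $t(\cdot)$ to $cf$ gives the same iterates as applying $t(c\,\cdot)$ to $f$. This changes $\theta$, but not $\underline t$ or $\bar t$. We may therefore assume from now on that
$$I\preceq A\preceq\kappa I, \tag{2.5}$$
and in the examples we may give $\theta$ any positive value.

### 2.2 Basic identities

All statements below refer to indices for which the quantities involved are defined. Put
$$E_k=2f_k,\quad u_k=\frac{p_k}{\|g_k\|^2},\quad \Delta_k=\frac1{u_k^\top Au_k},\quad \chi_k=\frac{y_k^\top g_{k+1}}{\|g_{k+1}\|^2},\quad v_k=t_k\chi_ku_k,$$
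with $u_0=v_0=0$ and $t_0=\chi_0=1$. Exact linesearches give $g_{k+1}^\top u_k=0$ and $g_k^\top u_k=-1$. It follows that $s_k=\Delta_ku_k$, that $s_k^\top y_k=\Delta_k=E_k-E_{k+1}$, and that
$$g_{k+1}=g_k+\Delta_kAu_k,\qquad u_{k+1}=t_k\chi_ku_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{2.6}$$

**Lemma 1** *Let $\zeta_k=t_k(1-t_k)\chi_k^2\Delta_{k+1}/\Delta_k\ge0$. Then $\chi_1=1$ and, for $k\ge1$,*
$$u_k^\top Au_{k+1}=-(1-t_k)\chi_k/\Delta_k, \tag{2.7}$$
$$g_{k+2}^\top g_{k+1}=-\zeta_k\|g_{k+1}\|^2,\qquad \chi_{k+1}=1+\zeta_k\frac{\|g_{k+1}\|^2}{\|g_{k+2}\|^2}, \tag{2.8}$$
$$E_k\le\|g_k\|^2\le\kappa\Delta_k. \tag{2.9}$$

*Proof:* We have $g_2^\top g_1=0$, so $\chi_1=1$. Since $Au_k=y_k/\Delta_k$ and $y_k^\top u_k=1$, (2.6) gives (2.7). Consequently
$$g_{k+2}^\top u_k=\Delta_{k+1}u_k^\top Au_{k+1}=-(1-t_k)\chi_k\Delta_{k+1}/\Delta_k.$$
Inserting this and (2.6) into $g_{k+2}^\top u_{k+1}=0$ gives (2.8). Thus $g_{k+1}^\top g_k\le0$ for all $k$, so $\|g_k\|^2\le\|y_k\|^2\le\kappa s_k^\top y_k$. Finally, $E_k=g_k^\top A^{-1}g_k\le\|g_k\|^2$. □

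In particular $\chi_k\ge1$, with equality if iteration $k-1$ is undamped. Moreover, whatever the number of damped iterations,
$$f_{k+1}\le(1-1/\kappa)f_k. \tag{2.10}$$

### 2.3 Quantities preserved by undamped iterations

For $g\ne0$ and $g^\top v=0$, define $\Phi(g,v)=(g^+,u)$ by
$$u=v-g/\|g\|^2,\qquad \Delta=1/u^\top Au,\qquad g^+=g+\Delta Au .$$
Then $(g^+)^\top u=0$, and $\Phi(g_k,v_{k-1})=(g_{k+1},u_k)$. For real $z$ outside the spectrum of $A$, let $R=(A-zI)^{-1}$ and
$$K(z;g,v)=\begin{pmatrix}g^\top Rg& z\,g^\top Rv-\frac12\\[1mm] z\,g^\top Rv-\frac12& z\,v^\top ARv\end{pmatrix}.$$
We also set
$$Y(g,v)=(g^\top A^{-1}g)^{1/2}\|v\|,$$
$$\Pi(g,v)=\|g\|^2\|Av\|^2+(g^\top Ag)(v^\top Av)-(g^\top Av)^2-g^\top A^2v. \tag{2.11}$$

**Lemma 2** *If $(g^+,u)=\Phi(g,v)$, then*
$$K(z;g^+,u)=S\,K(z;g,v)\,S^\top,\qquad S=\begin{pmatrix}1&\Delta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-z/\|g\|^2&1\end{pmatrix}. \tag{2.12}$$
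*The quantities $\Pi$ and $J=Y^2+g^\top A^{-1}v$ are constant along an orbit of $\Phi$. Any two values of $Y$ on an orbit differ by at most $1$.*

The proof is a direct computation, given in the Appendix. We use the lemma as a tool and claim no priority for it. Conserved determinants built from a resolvent are classical for integrable systems of Neumann type (see [10]). For the standard start $J=0$, which is equivalent to an error identity of Hestenes and Stiefel [6]. See also the analysis of nonterminating runs in [12].

A large value of $\Pi$ keeps the damping test from ever being met again.

**Lemma 3** *Let $\theta>1$, and let $t(\rho)=1$ for $\rho\ge\theta$. Suppose that $l\ge1$, $t_l=1$ and*
$$\frac{2|\Pi(g_{l+1},v_l)|}{\kappa^2}\ge1+\frac1\kappa-\frac1\theta. \tag{2.13}$$
*Then the run is infinite, and $t_k=\chi_k=1$ for all $k>l$. If also $Y=Y(g_{l+1},v_l)>1$, then $f_{k+1}\ge\big(1-(Y-1)^{-2}\big)f_k$ for all $k>l$.*

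*Proof:* Write $\Pi=\Pi(g_{l+1},v_l)$, which is nonzero. Let $k>l$, and assume inductively that $t_{k-1}=1$ and $\Pi(g_k,v_{k-1})=\Pi$. By Lemma 2, $\Pi(g_{k+1},u_k)=\Pi$, so $g_{k+1}\ne0$. By (2.8), $g_{k+1}^\top g_k=0$ and $\chi_k=1$.

Substituting $Au_k=y_k/\Delta_k$ in (2.11) gives
$$\Pi=b^2+\frac{g_{k+1}^\top(A-\frac\kappa2I)g_k}{\Delta_k},\qquad b=\frac{\|g_k\|\|g_{k+1}\|}{\Delta_k}\le\frac{\|y_k\|^2}{2\Delta_k}\le\frac\kappa2 .$$
Hence $|\Pi|\le\kappa b\le\kappa\|y_k\|^2/(2\Delta_k)$. The inequality $s_k^\top(A-I)(\kappa I-A)s_k\ge0$ reads $\|y_k\|^2/\Delta_k\le\kappa+1-\kappa/\rho_k$. Therefore
$$2|\Pi|/\kappa^2\le1+1/\kappa-1/\rho_k.$$
By (2.13), $\rho_k\ge\theta$. So $t_k=1$ and $v_k=u_k$, which completes the induction.

The last claim follows from $E_k/\Delta_k\ge E_{k+1}\|u_k\|^2\ge(Y-1)^2$. □

## 3 An upper bound in terms of the number of damped iterations

By (2.8), reducing one coefficient makes the next factor $\chi_{k+1}$ larger than one, and possibly much larger. By Lemma 2, the resulting increase of $Y$ persists through all the undamped iterations that follow. The next proof bounds this increase. Like the analysis of undamped conjugate gradients in [7], it does not use optimality over a Krylov subspace.

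**Proposition 1** *Consider a run with at most $r$ damped iterations, each with $t_k\le\bar t<1$. Put $\gamma=\bar t/(1-\bar t)$ and*
$$\Gamma_0=1,\qquad \Gamma_{j+1}=\Gamma_j+3+(\gamma\kappa\Gamma_j)^{1/3}. \tag{3.14}$$
*For $0<\varepsilon<1$, the value of $f$ is at most $\varepsilon f_1$ after at most*
$$\big\lceil2\sqrt\kappa\,\Gamma_r\big\rceil\,\big(r+\lceil\log_4(1/\varepsilon)\rceil\big)$$
*iterations. Moreover $\sqrt\kappa\,\Gamma_r\le C\kappa^{e_r}$, where $C$ depends only on $r$ and $\bar t$.*

*Proof:* Let $Y_k=Y(g_{k+1},\chi_ku_k)=\sqrt{E_{k+1}}\,\chi_k\|u_k\|$, so that $Y_0=0$. If $t_i=1$, then $\chi_{i+1}=1$, and $\Phi$ maps $(g_{i+1},\chi_iu_i)$ to $(g_{i+2},\chi_{i+1}u_{i+1})$. Lemma 2 gives
$$Y_k\le Y_l+1\qquad\text{if }0\le l\le k\text{ and }t_l=\dots=t_{k-1}=1. \tag{3.15}$$

Now let iteration $k$ be damped. Put $\xi=\chi_{k+1}-1$ and $Z=\sqrt{E_{k+2}}\,\|v_k\|\le Y_k$. By Lemma 2,
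$$\sqrt{E_{k+2}}\,\|u_{k+1}\|\le Y(g_{k+1},v_k)+1\le Y_k+1.$$
Using also $\|u_{k+1}\|\le\|v_k\|+1/\|g_{k+1}\|$, we obtain
$$Y_{k+1}\le Y_k+1+\xi Z+\xi\sqrt{E_{k+2}}/\|g_{k+1}\|. \tag{3.16}$$
By (2.8) and the Cauchy–Schwarz inequality, $\zeta_k\|g_{k+1}\|\le\|g_{k+2}\|$. Since $\xi=\zeta_k\|g_{k+1}\|^2/\|g_{k+2}\|^2$, this implies
$$\xi\zeta_k\le1,\qquad \xi\|g_{k+2}\|\le\|g_{k+1}\|.$$
So the last term in (3.16) is at most $1$. Furthermore,
$$\|v_k\|^2\le v_k^\top Av_k=t_k^2\chi_k^2/\Delta_k\le\gamma\zeta_k/\Delta_{k+1}.$$
Together with (2.9), these inequalities yield
$$\xi^3Z^2\le\gamma\,\frac{(\xi\zeta_k)\,(\xi\|g_{k+2}\|)^2}{\Delta_{k+1}}\le\gamma\,\frac{\|g_{k+1}\|^2}{\Delta_{k+1}}\le\gamma\kappa .$$
Hence $\xi Z\le(\gamma\kappa Z)^{1/3}$, and
$$Y_{k+1}\le Y_k+2+(\gamma\kappa Y_k)^{1/3}. \tag{3.17}$$

By (3.15), $Y_k\le\Gamma_0$ up to and including the first damped iteration. By (3.17) and (3.15), each damped iteration raises the bound from $\Gamma_j$ to at most $\Gamma_{j+1}$. Thus $Y_k\le\Gamma_r$ throughout the run.

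Consider $L$ consecutive undamped iterations $a,\dots,b$. For $a\le k<b$ we have $\|u_{k+1}\|^2=\chi_k^2\|u_k\|^2+\|g_{k+1}\|^{-2}$ with $\chi_k\ge1$. Also $\|u_a\|\ge1/\|g_a\|$. Hence, by (2.9),
$$\frac{\Gamma_r^2}{E_{b+1}}\ge\|u_b\|^2\ge\sum_{k=a}^b\frac1{\|g_k\|^2}\ge\frac{L^2}{\sum_{k=a}^b\|g_k\|^2}\ge\frac{L^2}{\kappa E_a}.$$
For $L=\lceil2\sqrt\kappa\,\Gamma_r\rceil$ this gives $E_{b+1}\le E_a/4$. Split the run into blocks of length $L$. At most $r$ blocks contain a damped iteration, and $f$ does not increase in them. This proves the iteration bound.

Finally, (3.14) and induction give $\Gamma_j=O(\kappa^{(1-3^{-j})/2})$. □

## 4 A matching lower bound

We now construct problems on which (3.17) is attained, up to constant factors, $r$ times in succession.

**Proposition 2** *Let Assumption 1 hold and let $r\ge1$. There are positive constants $c_1,C_1,\kappa_0$, depending only on $r,\underline t,\bar t$, with the following property. For every $\kappa\ge\kappa_0$ and every integer $N\ge2r$, there are a problem (1.1) with $n=N+r+4$ and condition number $\kappa$, and a starting point, such that*

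*(i) the run is infinite, and its damped iterations are exactly $1,3,\dots,2r-1$;*

*(ii) $f_{N+1}\ge c_1\exp(-C_1N/\kappa^{e_r})\,f_1$.*

Together with Proposition 1, this gives our main result.

**Corollary 1** *Let Assumption 1 hold and let $r\ge1$. There are positive constants $c,C,\kappa_1,\varepsilon_0$, depending only on $r,\underline t,\bar t$, such that*
$$c\,\kappa^{e_r}\log(1/\varepsilon)\le N_r(\kappa,\varepsilon)\le C\,\kappa^{e_r}\log(1/\varepsilon)$$
*for all $\kappa\ge\kappa_1$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof:* The upper bound is Proposition 1. For the lower bound we may assume $c_1\le1/2$. Take $\varepsilon_0=c_1^4$ and $N=\lfloor\kappa^{e_r}\log(1/\varepsilon)/(2C_1)\rfloor$. For large $\kappa$ we have $N\ge2r$, and (ii) gives $f_{N+1}\ge c_1\sqrt\varepsilon f_1>\varepsilon f_1$. □

The rest of the section proves Proposition 2.

### 4.1 The test problem

Let $\Lambda=\kappa/2$ and
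$$\psi_j=\Lambda^{3^{-j}},\quad X_j=\Lambda/\psi_j\quad(0\le j\le r),\qquad \psi_{r+1}=1.$$
Thus $X_0=1$. For $1\le j\le r$ we have $\psi_{j-1}=\psi_j^3$ and $X_j=\psi_j^2X_{j-1}$. For $1\le j\le i\le r+1$ put
$$m_{j,i}=\psi_i^{-2}\prod_{l=j}^{i-1}\frac{\psi_i}{\psi_l^3}.$$
Each factor of the product is at most $1$. Hence
$$m_{j,j}=\psi_j^{-2},\qquad \psi_j^3m_{j,i}=\psi_im_{j+1,i}\le1\quad(i>j). \tag{4.18}$$

Let $\omega\in(0,1/2]$, to be fixed in Section 4.3, and take $\theta=1+2\omega$. The matrix $A$ is diagonal. Its eigenvalues and the entries of $g_1=Ax_1$ form three groups.

| Group | Eigenvalues | Entries of $g_1$ |
|---|---|---|
| low | $1$ and $1+\omega$ | $1$ and $1$ |
| high | $\lambda_i=\Lambda(1+1/\psi_i)$, $1\le i\le r+1$ | $m_{1,i}$ |
| auxiliary | the $N+1$ Chebyshev nodes of $[1,\kappa]$ | all equal to $\Lambda^{-2r-2}/\sqrt{N+1}$ |

The Chebyshev nodes are the zeros of the Chebyshev polynomial $T_{N+1}$, mapped affinely from $[-1,1]$ to $[1,\kappa]$. Since $\lambda_{r+1}=\kappa$, the condition number is $\kappa$. Since $\rho_k\ge1\ge\theta/2$, every damped iteration has $\underline t\le t_k\le\bar t$.

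The $j$-th high coordinate, $j\le r$, is used by the $j$-th damped iteration. The last high coordinate prevents any further damping. The auxiliary coordinates matter only afterwards.

We write $g_{k,i}$ and $u_{k,i}$ for the $i$-th high entries of $g_k$ and $u_k$. By (2.6), $g_k=P_k(A)g_1$ and $u_k=U_k(A)g_1$, where $P_1=1$, $U_1=-1/\|g_1\|^2$ and
$$P_{k+1}(z)=P_k(z)+\Delta_kzU_k(z),\qquad U_{k+1}(z)=t_k\chi_kU_k(z)-\frac{P_{k+1}(z)}{\|g_{k+1}\|^2}. \tag{4.19}$$
Note that $P_k(0)=1$ and $\deg P_k\le k-1$. The low entries of $g_k$ and $u_k$ are the values of $P_k$ and $U_k$ at $1$ and $1+\omega$.

Below, $a\asymp b$ means that $|a|/b$ lies between two positive constants. The constants in $O(\cdot)$ and $\asymp$ depend only on $r,\underline t,\bar t$, and *not on $\omega$ or $N$*. The estimates hold for all $\Lambda$ above a bound that may also depend on $\omega$, but not on $N$.

### 4.2 The first $2r$ iterations

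**Lemma 4** *For $1\le j\le r+1$ and $k=2j-1$, the following hold.*

*(a) Among the iterations before $k$, exactly the odd ones are damped.*

*(b) $P_k(z)=O(1)$ and $U_k(z)\asymp\sqrt{X_{j-1}}$, uniformly for $z\in[0,2]$.*

*(c) For $i<j$, $g_{k,i}=O(1)$ and $u_{k,i}=O(1/\psi_{j-1})$.*

*(d) For $i\ge j$, $g_{k,i}\asymp m_{j,i}$ and $u_{k,i}\asymp m_{j,i}$.*

*(e) The auxiliary parts of $g_k$ and $u_k$ have norm $O(\Lambda^{k-2r-3})$.*

*Proof:* The case $j=1$ holds because $\|g_1\|\asymp1$. Assume the claims for some $j\le r$. Write $\psi=\psi_j$, so that $X_{j-1}=\Lambda\psi^{-3}\ge1$. All estimates of polynomials refer to $[0,2]$.

The estimates below give successively
$$\Delta_k,\ \|g_{k+1}\|^{-1},\ \chi_k,\ \Delta_{k+1},\ \|g_{k+2}\|^{-1}=O(1),\qquad \chi_{k+1}=O(\Lambda).$$
Each is obtained before it is used in (2.6). Each of the two iterations therefore multiplies the bound on the auxiliary parts by $O(\Lambda)$. This propagates (e). These parts remain $O(\Lambda^{-2})$, and they are absorbed in all the error terms below.

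*Iteration $k$.* By (c), (d) and (4.18), $u_{k,j}\asymp\psi^{-2}$, and the other high entries of $u_k$ are $O(\psi^{-3})$. The low coordinates contribute an amount $\asymp\Lambda\psi^{-3}$ to $u_k^\top Au_k$. All the others contribute $O(\Lambda\psi^{-4})$. Thus
$$\Delta_k\asymp\psi^3/\Lambda,\qquad \rho_k\le1+\omega+O(1/\psi)<\theta .$$
Since $\Delta_k\lambda_i\asymp\psi^3$, we obtain
$$P_{k+1}=P_k+O(X_{j-1}^{-1/2}),\qquad g_{k+1,i}=O(1)\ \ (i<j),\qquad g_{k+1,i}\asymp\psi^3m_{j,i}\ \ (i\ge j). \tag{4.20}$$
Let $h=g_{k+1,j}$. By (4.18), $h\asymp\psi$ and $\|g_{k+1}\|^2=h^2+O(1)$. So the run continues, and iteration $k$ is damped.

By (a) and Lemma 1, $\chi_k=1$. Hence
$$\begin{gathered}U_{k+1}\asymp\sqrt{X_{j-1}},\qquad u_{k+1,j}=-\frac{1+O(1/\psi)}h,\\ u_{k+1,i}=O(\psi^{-2})\ \ (i\ne j),\qquad u_{k+1,i}=O(\psi m_{j,i})\ \ (i>j).\end{gathered} \tag{4.21}$$

*Iteration $k+1$.* By (4.21), $\|u_{k+1}\|^2\asymp\Lambda\psi^{-3}$ and
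$$u_{k+1}^\top Au_{k+1}=\lambda_ju_{k+1,j}^2+O(\Lambda\psi^{-3})=(1+O(1/\psi))\,\Lambda/h^2 .$$
So $\rho_{k+1}\asymp\psi$, and this iteration is undamped. Also
$$\Delta_{k+1}\asymp\frac{\psi^2}\Lambda,\qquad \alpha_{k+1}=\frac{\Delta_{k+1}}{\|g_{k+1}\|^2}=\frac{1+O(1/\psi)}\Lambda.$$
From (2.6),
$$g_{k+2,i}=(1-\alpha_{k+1}\lambda_i)\,g_{k+1,i}+t_k\Delta_{k+1}\lambda_iu_{k,i}.$$
The factor $1-\alpha_{k+1}\lambda_i$ equals $-1/\psi_i+O(1/\psi)$. It is $O(1/\psi)$ for $i\le j$. It is $\asymp1/\psi_i$ for $i>j$, because then $\psi_i\le\psi^{1/3}$. The last term is $O(\psi^2|u_{k,i}|)$. For $i>j$, (4.18) shows that
$$\psi^2m_{j,i}=(\psi_i/\psi)\,m_{j+1,i}\le\psi^{-2/3}m_{j+1,i}. \tag{4.22}$$
Therefore
$$\begin{gathered}P_{k+2}=P_{k+1}+O(1/\psi),\qquad g_{k+2,i}=O(1/\psi)\ \ (i<j),\\ g_{k+2,j}=O(1),\qquad g_{k+2,i}\asymp m_{j+1,i}\ \ (i>j).\end{gathered} \tag{4.23}$$

Since $\underline t\le t_k\le\bar t$, we have $\zeta_k\asymp1/\psi$. Then (2.8) gives $g_{k+2}^\top g_{k+1}\asymp\psi$. The coordinates other than the $j$-th high one contribute only $O(1)$ to this product. Consequently
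$$g_{k+2,j}\asymp1,\qquad \|g_{k+2}\|\asymp1,\qquad \chi_{k+1}\asymp\psi. \tag{4.24}$$

*The new direction.* We have $u_{k+2}=\chi_{k+1}u_{k+1}-g_{k+2}/\|g_{k+2}\|^2$. From (4.21)–(4.24),
$$U_{k+2}\asymp\psi\sqrt{X_{j-1}}=\sqrt{X_j},\qquad u_{k+2,i}=O(1/\psi)\ \ (i<j),\qquad u_{k+2,i}\asymp m_{j+1,i}\ \ (i>j).$$
For $i=j$ we use $u_{k+1}^\top Au_{k+2}=0$, which follows from (2.7). All the other coordinates contribute $O(\Lambda\psi^{-2})$ to this product, while $\lambda_ju_{k+1,j}\asymp\Lambda/\psi$. Hence $u_{k+2,j}=O(1/\psi)$. This proves the claims for $j+1$. □

### 4.3 The damping test is never met again

Let $g=g_{2r+1}$ and $\psi=\psi_r$. Put
$$G=\|g\|^2,\qquad v=v_{2r}=\chi_{2r}u_{2r}=u_{2r+1}+g/G.$$
Let $a$ and $b$ be the high entries of $g$ with indices $r$ and $r+1$. The last induction step above gives the following.

- We have $a\asymp1$, $b\asymp1$ and $G\asymp1$. The other high entries of $g$ are $O(1/\psi)$.
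- The $r$-th high entry of $v$ is $a/G+O(1/\psi)$. Its other high entries are $O(1/\psi)$.
- The low entries of $v$ are $\asymp\sqrt{\Lambda/\psi}$.
- The auxiliary parts of $g$ and $v$ are $O(\Lambda^{-2})$.

Recall that $\lambda_r=\Lambda(1+1/\psi)$ and $\lambda_{r+1}=2\Lambda$. The four terms of (2.11) then give
$$\frac{\Pi(g,v)}{\Lambda^2}=\frac{a^2}G+(a^2+2b^2)\frac{a^2}{G^2}-\frac{a^4}{G^2}-\frac{a^2}G+O(1/\psi)=\frac{2a^2b^2}{G^2}+O(1/\psi).$$
Thus $2\Pi(g,v)/\kappa^2\ge c_*$ for large $\Lambda$, where $c_*>0$ does not depend on $\omega$.

We now fix $\omega=\min\{1/2,c_*/4\}$. For large $\kappa$,
$$1+1/\kappa-1/\theta\le2\omega+1/\kappa\le c_*.$$
So Lemma 3 applies with $l=2r$. This proves (i), and shows that $v_k=u_k$ for all $k>2r$.

We also need the size of $Y=Y(g,v)$. As $\Lambda\to\infty$ we have $\rho_1\to1+\omega/2$, so
$$P_2(1)=1-1/\rho_1\to\omega/(2+\omega).$$
By (4.20) for $j\ge2$, and by (4.23), $P_{2r+1}(1)$ has the same limit, uniformly in $N$. Also $P_{2r+1}(1)^2\le E_{2r+1}\le E_1=O(1)$. Since $\omega$ now depends only on $r,\underline t,\bar t$, we conclude that
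$$E_1\asymp1,\qquad E_{2r+1}\asymp1,\qquad \|v\|^2\asymp X_r,\qquad Y^2\asymp X_r\asymp\kappa^{1-3^{-r}}. \tag{4.25}$$

### 4.4 The rate after the last damped iteration

Put $z_0=4/Y^2$, which is at most $1/4$ for large $\kappa$. We show that $E_{N+1}$ controls the polynomial $P_{N+1}$ not only on $[1,\kappa]$ but also on $[z_0,1)$, where $A$ has no eigenvalue. This forces the rate that corresponds to the condition number $\kappa/z_0$.

*The interval $[z_0,1)$.* Write $K=K(z;g,v)$. For $0<z<1$ we have $R\succeq A^{-1}$, $AR\succeq I$ and $AR\succeq R$. Hence
$$K_{11}\ge E_{2r+1},\qquad K_{22}\ge z\|v\|^2,\qquad |z\,g^\top Rv|\le\sqrt{z\,K_{11}K_{22}} .$$
For $z_0\le z\le1/4$ we get $\sqrt{K_{11}K_{22}}\ge2$, and therefore $|K_{12}|\le\frac34\sqrt{K_{11}K_{22}}$. So $K\succeq\frac14\operatorname{diag}(K_{11},K_{22})$ on this interval.

The derivative $dK/dz$ is the Gram matrix of $Rg$ and $ARv$. Thus $K$ is nondecreasing on $(0,1)$, and
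$$K(z;g,v)\succeq\tfrac1{16}\operatorname{diag}\big(E_{2r+1},\,z\|v\|^2\big)\qquad(z_0\le z<1). \tag{4.26}$$

Fix such a $z$. For $k\ge2r$ let
$$K_k=K(z;g_{k+1},v_k),\qquad w_k=\big(P_{k+1}(z),\ z\chi_kU_k(z)\big)^\top.$$
For $k>2r$, (2.12) and (4.19) give $K_k=SK_{k-1}S^\top$ and $w_k=Sw_{k-1}$, with the same nonsingular matrix $S$. So $K_k$ is positive definite, and $w_k^\top K_k^{-1}w_k$ does not depend on $k$.

At $k=2r$ we have $P_{2r+1}(z)=O(1)$ and $\chi_{2r}U_{2r}(z)=O(\sqrt{X_r})$. By (4.25) and (4.26),
$$w_{2r}^\top K_{2r}^{-1}w_{2r}\le16\left(\frac{P_{2r+1}(z)^2}{E_{2r+1}}+\frac{z\,\chi_{2r}^2U_{2r}(z)^2}{\|v\|^2}\right)=O(1).$$
The Cauchy–Schwarz inequality and $R\preceq A^{-1}/(1-z)$ now give
$$P_{N+1}(z)^2\le(K_N)_{11}\;w_N^\top K_N^{-1}w_N\le\frac{C_2^2\,E_{N+1}}{1-z}\qquad(z_0\le z<1), \tag{4.27}$$
with a constant $C_2\ge1$.

*The interval $[1,\kappa]$.* Expand $P_{N+1}$ in the Chebyshev polynomials of $[1,\kappa]$, with coefficients $a_0,\dots,a_N$. By discrete orthogonality, the mean of $P_{N+1}^2$ over the $N+1$ nodes is $a_0^2+\frac12\sum_{l\ge1}a_l^2$. By the Cauchy–Schwarz inequality, $(\sum_l|a_l|)^2$ is at most $2N+1$ times this mean.

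The mean equals $\Lambda^{4r+4}$ times the squared norm of the auxiliary part of $g_{N+1}$. Since $\|g_{N+1}\|^2\le\kappa E_{N+1}$, we obtain
$$P_{N+1}(z)^2\le(2N+1)\,\kappa^{4r+5}E_{N+1}\qquad(1\le z\le\kappa). \tag{4.28}$$

*Conclusion.* By (4.27) and (4.28), Lemma 5 in the Appendix applies to $F(z)=(1-z)P_{N+1}(z)$, with
$$d=N+1,\qquad \delta=C_2\sqrt{E_{N+1}},\qquad W=2N\kappa^{2r+4}.$$
It gives
$$C_2\sqrt{E_{N+1}}\ge\exp\big(-3\tau(N+2)-3\sqrt{z_0}\log W\big),\qquad \tau=\sqrt{z_0/\kappa}.$$
By (4.25), $\tau\asymp\kappa^{-e_r}$ and $\sqrt{z_0}\log\kappa\to0$. Moreover,
$$\log W=\log(2N\tau)+O(\log\kappa)\le2N\tau+O(\log\kappa).$$
So $\sqrt{z_0}\log W\le N\tau+1$ for large $\kappa$. It follows that $E_{N+1}$ is at least a positive constant times $\exp(-12N\tau)$. Since $E_1\asymp1$, this proves (ii) and completes the proof of Proposition 2. □

The auxiliary coordinates were needed only in Section 4.4. Without them we have a problem in $r+3$ variables on which (i) holds. By Lemma 3 and (4.25), every iteration $k>2r$ then satisfies
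$$f_{k+1}\ge\big(1-O(\kappa^{-1+3^{-r}})\big)f_k.$$
In particular, one damped iteration under the default rule can force order $\kappa^{2/3}\log(1/\varepsilon)$ iterations already for $n=4$.

## 5 Damping rules without a jump

We now consider (2.3) with $\theta=(1-\sigma)\eta$, which is the rule [2, (3.13)]. Here
$$t(\rho)=\frac{\sigma}{1-(1-\sigma)\rho/\theta}\qquad\text{for }\rho<\theta. \tag{5.29}$$
This function tends to $1$ as $\rho\uparrow\theta$, so Assumption 1 fails. The next result shows that the condition $\bar t<1$ cannot be dropped from Corollary 1.

**Proposition 3** *Let $t$ be given by (5.29), with $t(\rho)=1$ for $\rho\ge\theta$. For every sufficiently large $\kappa$, there are a problem (1.1) with $n=4$ and condition number $\kappa$, and a starting point, such that only the first iteration is damped and*
$$f_3\ge10^{-5}f_1,\qquad f_{k+1}\ge(1-1000/\kappa)f_k\quad\text{for all }k\ge3.$$
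*Consequently $N_1(\kappa,\varepsilon)=\Theta(\kappa\log(1/\varepsilon))$ for large $\kappa$ and $0<\varepsilon\le10^{-10}$.*

*Proof:* Put
$$\omega=\tfrac1{100},\quad a=1+\omega,\quad b=1+2\omega,\quad q=\frac ab,\quad \nu=\frac\omega a,\quad h=\frac{\sqrt{\omega\kappa}}b .$$
Take
$$A=\operatorname{diag}(1,\,b,\,\kappa,\,\kappa/2),\qquad g_1=\big(1/\sqrt2,\ 1/\sqrt2,\ \sqrt{\omega/\kappa},\ 4\omega/\kappa\big)^\top.$$
All limits are taken as $\kappa\to\infty$, and $\sim$ means that the ratio tends to one, entry by entry.

We have $\rho_1\to b$, $\Delta_1\to1/b$ and $E_1\to q$. Rescaling $f$ preserves the form of (5.29), so we may choose $\theta>\rho_1$ such that $t_1=1-1/h$. Then $\theta\to b$.

The third entry of $g_2=g_1-Ag_1/\rho_1$ is $\sim-h$. The other three tend to $\sqrt2\omega/b$, $0$ and $-2\omega/b$. By (2.6),
$$u_2\sim\big(-1/\sqrt2,\ -1/\sqrt2,\ q/h,\ 2/\kappa\big)^\top,\qquad \frac1{\Delta_2}\to a+\frac{a^2}\omega=\frac b\nu .$$
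Hence $\rho_2\to b/\nu>b$, and the second iteration is undamped.

Next, $\zeta_1\sim\nu/h$, so (2.8) gives $g_3^\top g_2\sim-\nu h$. Formula (2.6), with $2\omega-\nu=\nu b$, gives the limits of the first, second and fourth entries of $g_3$. The product $g_3^\top g_2$ then determines the third. We find
$$g_3\to\nu\,\big(1/\sqrt2,\ -1/\sqrt2,\ 1,\ -1\big)^\top,\qquad E_3\to q\nu^2,\qquad \chi_2\sim\frac h{3\nu}.$$
In particular $f_3/f_1\to\nu^2>10^{-5}$.

For $v_2=\chi_2u_2$, the first two entries are $O(\sqrt\kappa)$, the third tends to $q/(3\nu)$, and the fourth tends to $0$. Also $v_2^\top Av_2\sim\kappa q/(9\nu^2)$. Therefore
$$\frac{\Pi(g_3,v_2)}{\kappa^2}\to\frac{q^2}3+\frac q6-\frac{q^2}9-\frac q3>\frac1{20},\qquad \frac{Y(g_3,v_2)^2}\kappa\to\frac{q\,\omega}{9b^2}>\frac1{1000}.$$
The right-hand side of (2.13) tends to $1-1/b<1/50$. So Lemma 3 with $l=2$ proves the claims about the run. The matching upper bound on $N_1$ is (2.10). □

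The example also applies to the second damped vector of [2], namely $\varphi_ky_k-(1-\varphi_k)\alpha_kg_k$ with the rule [2, (3.20)]. With exact linesearches, that rule is (5.29) with $\theta=1-\sigma$ and with $1/\alpha_k$ in place of $\rho_k$. We have
$$1/\alpha_k=\rho_k\|p_k\|^2/\|g_k\|^2\ge\rho_k,$$
with equality for $k=1$. Since $g_1^\top g_2=0$, the two damped vectors give the same $p_2$ when $\eta=1$. On the example, neither test is met afterwards, so the two runs coincide.

The damping in Proposition 3 is very weak, since $1-t_1=O(\kappa^{-1/2})$. This is unavoidable. If a run has a single damped iteration $k$, Proposition 1 with $\bar t=t_k$ bounds its length, for $\varepsilon\le1/2$, by
$$O\Big(\kappa^{5/6}(1-t_k)^{-1/3}\log(1/\varepsilon)\Big).$$
This reaches the order $\kappa\log(1/\varepsilon)$ only if $1-t_k=O(\kappa^{-1/2})$.

## 6 Conclusions and future works

The convergence result of [2] for the damped PR coefficient cannot be strengthened to the conjugate gradient rate, even for quadratics and a single damped iteration. With exact linesearches, the default rule and at most $r$ damped iterations, the best possible exponent of $\kappa$ is $1-1/(2\cdot3^r)$. The jump in that rule, which was adopted in [2] on numerical grounds, is what keeps this exponent below $1$.

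On quadratics, exact steps satisfy the strong Wolfe conditions whenever the sufficient decrease parameter is at most $1/2$. Our lower bounds therefore also limit any analysis based on those conditions.

The upper bound, in contrast, is proved only for quadratics and exact linesearches. The results are asymptotic in $\kappa$, and we have not tried to optimize the constants. They do not cover the limited memory preconditioner [2, (2.9)] used in the main experiments of that paper. Its complexity, and the exact exponent for the default rule in a fixed dimension, are natural next questions.

## Appendix

This appendix contains the proof of Lemma 2 and the polynomial inequality used in Section 4.4.

*Proof of Lemma 2:* We use $AR=I+zR$ throughout. Let $K=K(z;g,v)$, $K'=K(z;g,u)$, $K''=K(z;g^+,u)$ and $a=z/\|g\|^2$.

Since $g^\top v=0$, we have $g^\top ARv=K_{12}+\frac12$. Also $g^\top ARg=\|g\|^2+zK_{11}$. Hence
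$$K'_{11}=K_{11},\qquad K'_{12}=K_{12}-aK_{11},\qquad K'_{22}=K_{22}-2aK_{12}+a^2K_{11}.$$
Since $g^\top u=-1$, we have $g^\top ARu=K'_{12}-\frac12$. Also $u^\top A^2Ru=1/\Delta+K'_{22}$. Hence
$$K''_{11}=K'_{11}+2\Delta K'_{12}+\Delta^2K'_{22},\qquad K''_{12}=K'_{12}+\Delta K'_{22},\qquad K''_{22}=K'_{22}.$$
This is (2.12). As $\det S=1$, the function $\det K$ is constant along an orbit. For an orthogonal pair $(g,v)$, expanding $R$ gives
$$\det K=-\tfrac14+Jz+O(z^2)\qquad(z\to0),$$
$$\det K=-\tfrac14+\frac{\|g\|^2v^\top Av-g^\top Av}z+\frac\Pi{z^2}+O(z^{-3})\qquad(z\to\infty).$$
So $J$ and $\Pi$ are constant.

By (2.5), $|g^\top A^{-1}v|\le Y$. Two values $Y,\widetilde Y$ on the same orbit therefore satisfy $\widetilde Y^2-\widetilde Y\le J\le Y^2+Y$. This implies $\widetilde Y\le Y+1$, and the roles of the two values can be exchanged. □

We use two standard facts on Chebyshev polynomials [14]. First, a real polynomial of degree at most $l$ that is bounded by $1$ in absolute value on $[-1,1]$ is bounded in absolute value by $T_l(x)$ at every $x\ge1$. Second, for $0<\tau<1$,
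$$\frac12\Big(\frac{1+\tau}{1-\tau}\Big)^l\le T_l\Big(\frac{1+\tau^2}{1-\tau^2}\Big)\le\Big(\frac{1+\tau}{1-\tau}\Big)^l .$$

**Lemma 5** *Let $\kappa>1$, $0<z_0\le1/4$, $W\ge2$ and $\tau=\sqrt{z_0/\kappa}$. Let $F$ be a real polynomial of degree at most $d$ with $F(0)=1$. Suppose that $|F|\le\delta$ on $[z_0,1]$ and $|F|\le W\delta$ on $[1,\kappa]$. Then*
$$\delta\ge\exp\big(-3\tau(d+1)-3\sqrt{z_0}\log W\big).$$

*Proof:* Let $l=\lceil\sqrt\kappa\log W\rceil$ and
$$Q(z)=T_l\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)\Big/\,T_l\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Then $Q(0)=1$ and $|Q|\le1$ on $[0,1]$. On $[1,\kappa]$ we have $|Q|\le2\exp(-2l/\sqrt\kappa)\le1/W$. So $FQ$ equals $1$ at the origin, and $|FQ|\le\delta$ on $[z_0,\kappa]$. Since $\tau\le1/2$,
$$1\le\delta\,T_{d+l}\Big(\frac{\kappa+z_0}{\kappa-z_0}\Big)\le\delta\Big(\frac{1+\tau}{1-\tau}\Big)^{d+l}\le\delta\exp\big(3\tau(d+l)\big).$$
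The claim follows from $\tau l\le\tau+\sqrt{z_0}\log W$. □
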